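# The Integrality Gap of Vertex Splitting for the Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Althaus, Polzin and Vahdati Daneshmand strengthened the directed cut relaxation of the Steiner problem in undirected networks by vertex splitting and local cuts. They proved that repeated splitting is correct and terminates, and asked whether it always reaches the integer optimum when multiple roots are used. We prove that complete splitting, which may produce a network of exponential size, has integrality gap at most $1+\ln 2<1.694$, already with one root. The best published bound without splitting is $1.898$. We also answer the question in the negative, by an instance with six terminals. When the roots are linked through common edge capacities, the gap can be arbitrarily close to $8/7$. This holds even with all roots and all undirected local cuts from shrunken instances that keep at most a small constant fraction of the terminals.

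**Keywords**

Steiner problem; Integrality Gap; Vertex Splitting; Multiple Roots; Local Cuts

## 1 Introduction

Exact algorithms for hard optimization problems often strengthen a linear relaxation step by step until its value meets the cost of a known solution. For such a method one wants to know how close to the optimum it is guaranteed to come, and whether it can stop short of it.

We study these questions for the Steiner tree problem in undirected networks. Its standard relaxation is the directed (or bidirected) cut relaxation [15]. Byrka, Grandoni and Traub [4] first proved that its integrality gap is below 2. Paschmanns and Traub [11] lowered the bound to $1.898$, and to $12/7$ for MST-optimal instances, in which a minimum spanning tree on the terminals is optimal. Vicari [14] proved a lower bound of $6/5$.

Althaus, Polzin and Vahdati Daneshmand [1] strengthen this relaxation in two ways. *Vertex splitting* replaces a vertex by one copy for each entering arc. *Local cuts*, which go back to [2], are inequalities obtained from small shrunken instances. The main result on splitting in [1] is that it preserves the optimum and ends with a network in which all non-terminals have in-degree 1 (Lemmas 1 and 5 there). No guarantee is given for the resulting lower bound. The paper closes by asking whether repeated splitting always yields the integer optimum if several roots are considered simultaneously.

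After the definitions in Section 2, we prove two kinds of results.

- In Section 3, we show that after complete splitting the integrality gap is at most $1+\ln 2$, and at most $3/2$ on MST-optimal instances (Theorem 1). One root suffices, and flow-balance constraints are not needed. We know of no earlier bounds for split networks other than those inherited from the unsplit relaxation.

  The proof builds on known tools. Witness trees, harmonic costs and the bridge lemma are due to Byrka, Grandoni, Rothvoß and Sanità [3]. We use them through the local optimality argument of Traub and Zenklusen [13]. Uncrossing tight cuts at a non-terminal was used for special graph classes by Goemans et al. [7] and Feldmann et al. [5]. Our contribution is a merging rule that works in every completely split network, together with a potential that pays for it.

- In Section 4, we answer the question of [1]. On an instance with 6 terminals and 16 vertices, no sequence of splits reaches the optimum, even if all terminals serve as roots (Theorem 2). We then show that the gap can be $8/7-\varepsilon$ if the roots are linked through common edge capacities. This remains true after adding all undirected local cuts with up to $\delta(\varepsilon)|R|$ terminals, where $R$ is the terminal set (Theorem 3).

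  The small instance is of the set cover type used by Skutella (see [9]). The building block of the large instances iterates the claw example of Feldmann et al. [5], to whom the ratio $8/7$ between the directed cut and hypergraphic relaxations is due. We claim no novelty for this block. What is new is an overlay of its copies that withstands all roots and local cuts at once.

Related formulations with path variables were studied by Filipecki and Van Vyve [6], and for directed instances by Pashkovich, Pozzi and Sanità [12]. Smaller gaps are known for relaxations with variables for sets of terminals: $\ln 4$ for the hypergraphic relaxation [7], and $1.288$ for the set partitioning relaxation of Li et al. [10]. Theorem 1 does not follow from [7], because complete splitting can be weaker than the hypergraphic relaxation (Section 4.3). Completely split networks can be exponentially large, so our results concern the strength of the method and not its running time.

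## 2 Definitions

An instance consists of a connected undirected network $G=(V,E,c)$ with $c>0$ and a set $R\subseteq V$ of at least two *terminals*. The minimum cost of a tree in $G$ containing $R$ is denoted by $\mathrm{opt}$. The instance is *MST-optimal* if a minimum spanning tree on $R$, with respect to shortest path distances, has cost $\mathrm{opt}$.

Paths are simple. We write $v(LP)$ for the optimal value of a linear program $LP$. The *integrality gap* of a relaxation is the supremum of $\mathrm{opt}/v(LP)$ over all instances.

### 2.1 The Directed Cut Formulation

Let $N$ be a directed network with a root and terminals. By $\delta^-(W)$ and $\delta^+(W)$ we denote the arcs entering and leaving a vertex set $W$. The program $LP_C(N)$ minimizes $c\cdot x$ over $0\le x\le 1$ subject to

$$x(\delta^-(W))\ge 1\qquad\text{for all $W$ containing a terminal but not the root.}\tag{1}$$

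The program $LP_{C+FB}(N)$ also has the flow-balance constraints [8]

$$x(\delta^-(v))\le x(\delta^+(v))\qquad\text{for all non-terminals } v.\tag{2}$$

### 2.2 Split Networks

Fix $s\in R$. Following [1], we build the *start network* by replacing each edge of $G$ with two opposite arcs. We add a root $\hat s$ with an arc $[\hat s,s]$, and for each $t\in R\setminus\{s\}$ a vertex $\hat t$ with an arc $[t,\hat t]$. The added arcs have cost 0, and the added vertices are the only terminals of the start network.

In every network derived from it, each vertex $v$ has an origin $orig[v]$ in the start network. Let $P(v)$ be the longest common suffix of the sequences of origins along the paths from the root to $v$. A non-terminal $v$ is *split* as follows [1]:

1. For each arc $[u,v]$ such that $P(u)$ has no repeated vertex and does not contain $orig[v]$, create a vertex $v^u$ with origin $orig[v]$, and an arc $[u,v^u]$.
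2. For each such $v^u$ and each arc $[v,w]$ such that $orig[w]$ is not in $P(u)$, create an arc $[v^u,w]$.
3. Delete $v$, and then all vertices that cannot be reached from the root.

New arcs inherit the costs of the arcs they replace. A *split network with root $s$* is the result of any finite sequence of splits.

Each vertex $v$ of a split network derives from a vertex $\pi(v)$ of $G$, where $\pi(\hat t)=t$ for all $t\in R$. Each arc either has cost 0 or is a copy of an edge of $G$. The *load* of a vector $x$ on $e\in E$ is the sum of $x$ over all copies of $e$, in both directions.

A split network is *complete* if every vertex $v$ with $\pi(v)\notin R$ has in-degree 1. By [1, Lemmas 1 and 5], splitting preserves the optimum, and repeated splitting of non-terminals of in-degree greater than 1 ends with a complete network.

### 2.3 Multiple Roots and Local Cuts

Choose a split network $N_s$ with root $s$ for every $s\in R$. The program $LP_{MR}$ has variables $X\in\mathbb R^E$ and one vector $x^s$ for each $s$. It minimizes $c\cdot X$ subject to

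$$x^s\text{ is feasible for }LP_{C+FB}(N_s)\text{ and has load at most }X_e\text{ on each }e\in E\qquad(s\in R).\tag{3}$$

The question in [1] does not prescribe how the roots are to be linked. Section 4.2 therefore also covers tighter links than (3).

A *Steiner graph* is a vector that dominates the incidence vector of a Steiner tree. A *shrinking* contracts the classes of a partition of $V$ and adds up the values of parallel edges. The classes that meet $R$ become the new terminals.

The program $LP_{MR}^m$ is $LP_{MR}$ with the following additional condition: every shrinking that leaves at most $m$ terminals maps $X$ into the convex hull of the Steiner graphs of the shrunken instance. Thus $X$ satisfies all undirected local cuts of [1, Section 4] that come from such instances, however many non-terminals they have.

## 3 Merge, Move, and Close: An Upper Bound

This section proves the following theorem.

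**Theorem 1** *Let $N$ be a complete split network with an arbitrary root. Then*

$$\mathrm{opt}\le(1+\ln 2)\,v(LP_C(N)).$$

*If the instance is MST-optimal, then $\mathrm{opt}\le\frac32\,v(LP_C(N))$.*

The same bounds follow for $LP_{MR}$ as soon as one of the networks $N_s$ is complete.

We take a fractional solution apart, working from the terminals towards the root. The parts are families of connections between terminals in which some edges are shared. We first show how such families bound the optimum.

### 3.1 Links and Fans

A *piece* $p$ is a labelled copy of an edge of $G$, and $c_p$ is the cost of that edge. A *link* consists of two terminals, possibly equal, and a set of pieces that can be arranged as a walk between them. Different links may contain the same piece.

For a family $L$ of links, let $n_L(p)$ be the number of its links that contain $p$. We put

$$\Phi_f(L)=\sum_p c_p\,f(n_L(p)),$$

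where $f$ is one of the two functions

$$H(n)=1+\tfrac12+\dots+\tfrac1n,\qquad I(n)=\min\{n,1\}.$$

Both are nondecreasing, with $f(0)=0$ and $f(1)=1$.

A *fan* is a nonempty family of links with a common end, called its *tail*. The other ends of the links are its *heads*. An object with a tail and a set of heads *enters* a set $W$ if its tail is outside $W$ and at least one head is in $W$.

The next lemma is the argument of [3, 13] in the form that we need.

**Lemma 1** *Let $z\in R$, and let $\mathcal K$ be a finite family of fans such that every nonempty subset of $R\setminus\{z\}$ is entered by at least $M$ of them. Then*

$$M\cdot\mathrm{opt}\le\sum_{K\in\mathcal K}\Phi_H(K).$$

*If the instance is MST-optimal, the same holds with $\Phi_I$ in place of $\Phi_H$.*

**Proof** We first find a spanning tree $L$ on $R$ and weights $w\ge0$ on $L$ with $w(L)\ge\mathrm{opt}$ and the following property:

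(†) If $K\in\mathcal K$, $B\subseteq L$, and $(L\setminus B)\cup K$ connects $R$, then $w(B)\le\Phi_f(K)$.

For $f=H$, let $L$ minimize $\Phi_H$ among all families of links that connect $R$. Removing a link, or removing pieces from a link, never increases $\Phi_H$. So it suffices to consider spanning trees whose links are paths. Up to renaming pieces there are finitely many of these, so the minimum is attained by such a tree. We give $L$ pieces different from those in $\mathcal K$ and set

$$w(\ell)=\sum_{p\in\ell}\frac{c_p}{n_L(p)}.$$

Then $w(L)$ is the total cost of the pieces of $L$, which is at least $\mathrm{opt}$. Since $H(n)-H(n-j)\ge j/n$, we have

$$\Phi_H((L\setminus B)\cup K)\le\Phi_H(L)-w(B)+\Phi_H(K).$$

The minimality of $L$ now gives (†).

For $f=I$ and an MST-optimal instance, let $L$ be a minimum spanning tree on $R$, and let $w$ be the shortest path distance. Then $w(L)=\mathrm{opt}$. The family $(L\setminus B)\cup K$ yields a connected subgraph containing $R$ of cost at most $\mathrm{opt}-w(B)+\Phi_I(K)$. Again (†) follows.

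For $K\in\mathcal K$, we define $B_K\subseteq L$ greedily. Start with the links of $K$ and scan $L$ by increasing weight. Put a link into $B_K$ if its ends are already connected, and add it otherwise. By (†), $w(B_K)\le\Phi_f(K)$.

For $\theta\ge0$, the links of $L$ of weight at most $\theta$ partition $R$ into $k_\theta$ components. Suppose that the terminals of $K$ meet $\kappa$ of them. After these links have been scanned, $k_\theta-\kappa+1$ components are left. Hence exactly $\kappa-1$ of the $k_\theta-1$ heavier links go into $B_K$.

The number of the $k_\theta$ components that $K$ enters is also $\kappa-1$. Each component not containing $z$ is entered at least $M$ times, so

$$\sum_{K\in\mathcal K}|\{\ell\in B_K:w(\ell)>\theta\}|\ \ge\ M(k_\theta-1)\ =\ M\,|\{\ell\in L:w(\ell)>\theta\}|.$$

Integration over $\theta$ gives $\sum_K w(B_K)\ge M\,w(L)\ge M\cdot\mathrm{opt}$. ∎

### 3.2 The Decomposition

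Let $N$ be a complete split network with root $z\in R$. Let $x$ be a rational optimal solution of $LP_C(N)$, and choose a positive integer $M$ such that $Mx$ is integral.

We replace each arc $a$ by $Mx_a$ parallel arcs. For each $t\in R$, we contract all vertices $v$ with $\pi(v)=t$ into one vertex $t$, and we drop loops. From now on the terminals are the elements of $R$. We then delete all vertices that cannot be reached from $z$.

By (1) and Menger's theorem, there are $M$ arc-disjoint paths from $z$ to every other terminal. Every arc is a copy of an edge of $G$, and the total cost of the arcs is at most $M\,c\cdot x$.

Since $N$ is complete, the $\mu_v\ge1$ arcs entering a non-terminal $v$ all come from one vertex, the *parent* of $v$. Repeatedly passing to the parent leads to a terminal, because a cycle of non-terminals could not be reached from $z$. Thus the non-terminals form a forest.

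An *open fan* $F$ consists of

- a *tail* $v$, which is a vertex of the current network;
- an *anchor* $a\in R$;
- a *spine*, which is a set of pieces forming a walk from $\pi(v)$ to $a$ (with $\pi(v)=v$ for terminals);
- a possibly empty family of links with common end $a$, which may contain pieces of the spine.

Its heads are $a$ and the other ends of its links. We write $\Phi_f(F)$ and $n_F(p)$ for the values of its family of links. To *release* the links of $F$ means to turn them into a fan with tail $a$. If there are no links, no fan is created.

Initially, every arc $[v,t]$ with $t\in R$ is replaced by an open fan with tail $v$ and anchor $t$. Its spine is one new piece for this arc, and it has no links. We use three operations.

- *MERGE*$(F,F')$ applies to two open fans with the same tail. Add to $F'$ a link between the two anchors. It consists of the spine of $F'$ and new copies of the pieces of the spine of $F$. Then release the links of $F$ and delete $F$.
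- *MOVE*$(v)$ applies to a non-terminal $v$ with parent $u$, provided that $v$ is not the parent of a non-terminal. Give every open fan with tail $v$ the tail $u$, and extend its spine by a new piece for $[u,v]$. Then delete $v$ and the $\mu_v$ arcs entering it.
- *CLOSE*$(F)$ applies to an open fan whose tail $u$ is a terminal. Create a fan with tail $u$ and a single link to the anchor of $F$, made of new copies of the pieces of the spine. Then release the links of $F$ and delete $F$.

Fix $f\in\{H,I\}$ and define

$$g(n)=\sum_{j\ge1}2^{-j}\bigl(f(n+j)-f(n+j-1)\bigr).$$

Then $g\ge0$, and separating the first term of the series gives

$$f(n+1)-f(n)+g(n+1)=2g(n).\tag{4}$$

We have $g(0)=\ln2$ for $f=H$ and $g(0)=\frac12$ for $f=I$. The *reserve* of an open fan is

$$\rho(F)=\sum_{p\text{ in the spine of }F}c_p\,g(n_F(p)).$$

The procedure is the following.

*DECOMPOSE*

```
1  while there is a non-terminal:
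2      v := a non-terminal that is not the parent of a non-terminal
3      while more than μ_v open fans have tail v:
4          F  := an open fan with tail v and maximum reserve
5          F' := an open fan with tail v given by Lemma 2
6          MERGE(F, F')
7      MOVE(v)
8  forall open fans F: CLOSE(F)
```

Each merge removes an open fan and each move removes a non-terminal, so the procedure terminates.

### 3.3 Correctness

Let $d(W)$ be the number of arcs, open fans and fans that currently enter the vertex set $W$. An object with tail $u$ and head set $T$ contributes

$$[\,W\cap(T\cup\{u\})\ne\emptyset\,]-[\,u\in W\,]$$

to $d(W)$, where a bracket is 1 if its condition holds and 0 otherwise. The first term is submodular and the second is modular, so $d$ is submodular.

We maintain the invariant

$$d(W)\ge M\qquad\text{for all $W$ with $z\notin W$ and $W\cap R\ne\emptyset$.}\tag{5}$$

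It holds initially. In Line 5, let $a$ be the anchor of $F$. We call $W$ *critical* if $a\in W$, $z\notin W$, $v\notin W$ and $d(W)=M$.

**Lemma 2** *If (5) holds in Line 5, there is an open fan $F'\ne F$ with tail $v$ that has no head in any critical set.*

**Proof** More than $\mu_v\ge1$ open fans have tail $v$. If no set is critical, any of them other than $F$ will do.

Otherwise, consider two critical sets. Their intersection and their union contain the terminal $a$, so (5) applies to both. By submodularity, both have $d$-value $M$. Hence the union $W^*$ of all critical sets is critical.

Let $j$ be the number of open fans with tail $v$ and a head in $W^*$. When $v$ is added to $W^*$, these $j$ objects stop entering the set. Only the $\mu_v$ arcs into $v$ can start entering it, since all heads of fans and open fans are terminals. Therefore

$$M\le d(W^*\cup\{v\})\le M-j+\mu_v.$$

So $j\le\mu_v$, and some open fan $F'$ with tail $v$ has no head in $W^*$. It differs from $F$ because $a\in W^*$. ∎

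**Lemma 3** *Every operation of DECOMPOSE preserves (5).*

**Proof** Let $W$ be a set as in (5).

Consider *MERGE*$(F,F')$. There are three cases.

- If $v\in W$, neither $F$ nor $F'$ entered $W$, so $d(W)$ does not decrease.
- If $v\notin W$ and $a\notin W$, the released fan enters $W$ exactly if $F$ did. The new head $a$ of $F'$ makes no difference.
- If $v\notin W$ and $a\in W$, the enlarged $F'$ enters $W$. So $d(W)$ decreases by at most 1, and only if $F'$ already had a head in $W$. In that case $W$ was not critical, so $d(W)$ was at least $M+1$.

Consider *MOVE*$(v)$ with parent $u$. If $u\in W$, the new value of $d(W)$ equals the old value of $d(W\cup\{v\})$. If $u\notin W$, it equals the old value of $d(W)$.

Finally, consider *CLOSE*$(F)$ and suppose that $F$ entered $W$. If the anchor is in $W$, the fan with the single link enters $W$. Otherwise the released fan does. ∎

### 3.4 Cost

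Let $\alpha=1+g(0)$, and let $\sigma(F)$ be the cost of the spine of $F$. We assign the following potentials:

- $\alpha$ times its cost to each arc;
- $\Phi_f(K)$ to each fan $K$;
- $\Phi_f(F)+\sigma(F)+\rho(F)$ to each open fan $F$.

An initial open fan has $\alpha$ times the cost of its arc as its potential. So the total potential starts at no more than $\alpha M\,c\cdot x$.

**Lemma 4** *No operation of DECOMPOSE increases the total potential.*

**Proof** In *MERGE*$(F,F')$, the released fan has potential $\Phi_f(F)$. Replacing $F$ by it frees $\sigma(F)+\rho(F)$.

The new copies of the spine of $F$ occur in one link each, so they add $\sigma(F)$ to $\Phi_f(F')$. Each piece $p$ of the spine of $F'$ is used by one more link. With $n=n_{F'}(p)$ taken before the merge, its contribution to $\Phi_f(F')+\rho(F')$ grows by

$$c_p\bigl(f(n+1)-f(n)+g(n+1)-g(n)\bigr)=c_p\,g(n),$$

by (4). These increases sum to the old value of $\rho(F')$. The total change is therefore $\rho(F')-\rho(F)$, which is at most 0 by the choice in Line 4.

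In *MOVE*$(v)$, at most $\mu_v$ spines receive a new piece, and no link contains it. Each such piece adds $(1+g(0))\,c_{[u,v]}$. This is the potential of one of the $\mu_v$ deleted arcs.

In *CLOSE*$(F)$, the new fans have total potential $\Phi_f(F)+\sigma(F)$, and $\rho(F)\ge0$. ∎

**Proof of Theorem 1** At the end of *DECOMPOSE*, only terminals and a family $\mathcal K$ of fans remain. By Lemma 3, $\mathcal K$ satisfies the hypothesis of Lemma 1. By Lemma 4,

$$\sum_{K\in\mathcal K}\Phi_f(K)\le(1+g(0))\,M\,v(LP_C(N)).$$

Lemma 1 gives the first claim with $f=H$ and the second with $f=I$. ∎

## 4 Multiple Roots and Local Cuts: Lower Bounds

We need fractional solutions that survive every sequence of splits. We describe them by weights on the paths of $G$, so that the split networks need not be constructed.

### 4.1 Path Weights

Fix a root $s\in R$. *Path weights for $s$* are numbers $y(Q)\ge0$, one for each path $Q$ of $G$ starting in $s$. The path without edges has weight 1, and the following conditions must hold.

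1. For each $t\in R\setminus\{s\}$, the $s$–$t$ paths have total weight 1.
2. For each $t\in R\setminus\{s\}$ and each $Q$, the $s$–$t$ paths beginning with $Q$ have total weight at most $y(Q)$.
3. If $Q$ ends in $V\setminus R$, then $y(Q)\le\sum_w y(Qw)$, summed over the extensions of $Q$ by one vertex.

The *load* of $y$ on an edge $e$ is the total weight of the paths whose last edge is $e$. In the constructions below, all paths not mentioned have weight 0.

**Lemma 5** *Let $y$ be path weights for $s$ with all loads at most 1. For every split network $N$ with root $s$, the program $LP_{C+FB}(N)$ has a feasible solution with the same loads as $y$.*

**Proof** We first construct a map $\lambda$ from the paths of the start network that begin in $\hat s$ to the vertices of $N$. It has two properties:

- $orig[\lambda(Q)]$ is the last vertex of $Q$;
- $[\lambda(Q),\lambda(Qw)]$ is an arc of $N$ whenever $Qw$ is a path.

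In the start network, $\lambda(Q)$ is the last vertex of $Q$. Suppose that $\lambda$ is given and a vertex $v$ is split. For each path $Qw$ with $\lambda(Qw)=v$, let $u=\lambda(Q)$ and change the image of $Qw$ to $v^u$.

The prefixes of $Q$ are mapped to a path from the root to $u$ whose sequence of origins is $Q$. Hence $P(u)$ is a suffix of $Q$. It has no repeated vertex, and it contains neither $w$ nor any $w'$ for which $Qww'$ is a path. So $v^u$ and all required arcs are created. All images remain reachable from the root, so none is deleted.

Now extend $y$ to the start network. Set $y(\hat sQ)=y(Q)$, and set $y(\hat sQ\hat t)=y(Q)$ if $Q$ ends in $t\in R\setminus\{s\}$. For an arc $a$ of $N$, let $x_a$ be the sum of $y(Qw)$ over all $Qw$ with $[\lambda(Q),\lambda(Qw)]=a$. Then $x$ and $y$ have the same loads. This and condition 1 give $x\le1$.

Let $W$ contain $\hat t$ but not $\hat s$. Assign each $\hat s$–$\hat t$ path to its shortest prefix with image in $W$. By condition 2, the weight assigned to a prefix is at most the weight of that prefix. The total assigned weight is 1, and each such prefix contributes its weight to $x(\delta^-(W))$. This proves (1).

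Finally, $y(Q)\le\sum_wy(Qw)$ holds for every path $Q$ of the start network that begins in $\hat s$ and ends in $V$. This follows

- from condition 3 if $Q$ ends in $V\setminus R$;
- from $y(Q\hat t)=y(Q)$ if $Q$ ends in $t\in R\setminus\{s\}$;
- from conditions 1 and 2 if $Q$ ends in $s$.

Summing over all $Q$ with $\lambda(Q)=v$ proves (2). ∎

### 4.2 A Small Counterexample

Let $q\ge2$, and let $U$ be a set with $2q+1$ elements. The terminals are the elements of $U$ and one more vertex $r$. Each $q$-subset $A$ of $U$ is a non-terminal, adjacent to $r$ and to the elements of $A$. All edges have cost 1.

**Theorem 2** *In this instance, for every choice of the split networks,*

$$v(LP_{MR})\le\frac{(q+1)(2q+1)}{q}<2q+4\le\mathrm{opt}.$$

*For $q=2$, the instance has 6 terminals and 16 vertices, and the ratio is at least $16/15$. For $q=3$, the ratio is at least $15/14$.*

**Proof** The non-terminals of a Steiner tree must cover $U$, so there are at least three of them. The tree thus has at least $2q+5$ vertices and $2q+4$ edges.

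Each element of $U$ lies in $\Delta=\binom{2q}{q-1}$ of the subsets. Set $X_e=1/\Delta$ for all edges. There are $\Delta(2q+1)/q$ subsets, each incident to $q+1$ edges. So $c\cdot X=(q+1)(2q+1)/q$. By Lemma 5, it remains to find path weights with loads $X$ for every root.

For the root $r$, give weight $1/\Delta$ to all paths $(r,A)$ and $(r,A,t)$ with $t\in A$. Conditions 1–3 hold, and every load is $1/\Delta$.

For a root $s\in U$, assign the following weights for every subset $A$ containing $s$:

- $1/\Delta$ to the paths $(s,A)$, $(s,A,r)$ and $(s,A,t)$ with $t\in A\setminus\{s\}$;
- $1/(q\Delta)$ to the paths $(s,A,r,B)$ and $(s,A,r,B,t)$, where $B$ is a $q$-subset of $U\setminus A$ and $t\in B$.

Since $|U\setminus A|=q+1$, each $t\in U\setminus A$ lies in exactly $q$ of the sets $B$. Hence, for every terminal $t\ne s$, the $s$–$t$ paths beginning with $(s,A)$ have total weight $1/\Delta$. Summing over $A$ gives condition 1.

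The same count gives condition 2 for $(s,A)$ and $(s,A,r)$. For the other paths it is immediate, as is condition 3.

An edge at a subset containing $s$ has load $1/\Delta$. A subset $B$ not containing $s$ is disjoint from exactly $q$ subsets that contain $s$. So its edges have load $q/(q\Delta)=1/\Delta$. ∎

This solution also satisfies tighter links between the roots. All inequalities on the loads in (3) hold with equality. For every root, the paths ending in a given non-terminal have total weight $1/\Delta$. Moreover, an $s$–$t$ path has the same weight for the root $s$ as its reversal has for the root $t$. So the answer to the question of [1] remains negative if the roots must agree on edge values, on vertex values, and on the values of whole paths between terminals.

### 4.3 The Building Block

Fix $h\ge1$ and let $k=3^h$. The network $\Gamma$ has unit costs. Its terminals are a vertex $r$ and the $k$ words in $\{1,2,3\}^h$.

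Its non-terminals form a rooted tree. The top vertex $v_0$ has depth 0 and is adjacent to $r$. The vertices of depth $i$, for $1\le i\le h$, are the sequences

$$(A_1,a_1,\dots,A_{i-1},a_{i-1},A_i),$$

where each $A_l$ is a 2-subset of $\{1,2,3\}$ and $a_l\in A_l$. The parent of such a vertex is $v_0$ if $i=1$. Otherwise it is obtained by removing the last two entries.

The *label* of the vertex is the word $a_1\cdots a_{i-1}$. A vertex of depth $h$ is adjacent to the two terminals $a_1\cdots a_{h-1}a$ with $a\in A_h$.

Define a vector $\xi$ on the edges by

- $\xi_e=1$ for the edge $(r,v_0)$;
- $\xi_e=2^{-i}$ for the edge from a vertex of depth $i\ge1$ to its parent;
- $\xi_e=2^{-h}$ for the edges at the words.

There are $3\cdot6^{i-1}$ vertices of depth $i$ and $6^h$ edges at the words. Hence

$$\sum_e\xi_e=1+\frac32\sum_{i=1}^h3^{i-1}+3^h=\frac{7k+1}{4}.\tag{6}$$

For each edge $e$, let $D_e$ be the path that starts in $r$, descends through non-terminals, and ends with $e$. Each word $t$ is the end of $2^h$ of these paths, one for each choice of the sets $A_1,\dots,A_h$ containing its letters. We call them the *routes* of $t$. Fixing $A_1,\dots,A_i$ leaves $2^{h-i}$ routes, so

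$$\text{a uniformly random route of $t$ contains $e$ with probability $0$ or $\xi_e$.}\tag{7}$$

Also, at every non-terminal, the $\xi$-value of the edge above it is at most the sum of the values of the edges below it. It follows that $y(D_e)=\xi_e$ defines path weights for $r$.

A *full component* is a tree whose leaves are terminals and whose inner vertices are non-terminals.

**Lemma 6** *A full component $K$ of $\Gamma$ with $j\ge2$ terminals has at least $2(j-1)$ edges.*

**Proof** It suffices to show that $K$ has at least $j-1$ non-terminals. Let $Y$ be the set of words in $K$. For a proper prefix $\omega$ of a word in $Y$, let $b(\omega)\in\{1,2,3\}$ be the number of letters that follow $\omega$ in words of $Y$. Counting the leaves of the tree of prefixes gives

$$\sum_\omega(b(\omega)-1)=|Y|-1.$$

Let $w$ be the highest non-terminal of $K$. Suppose that $\omega$ has length $i-1$ and $b(\omega)\ge2$. Then $w$ has depth at most $i$, since otherwise all words of $Y$ would agree in their first $i$ letters.

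Consequently, if a word of $Y$ begins with $\omega a$, the path in $K$ from $w$ to this word contains a vertex of depth $i$. That vertex has label $\omega$ and satisfies $a\in A_i$. Each such vertex serves at most two letters. So $K$ has at least $\lceil b(\omega)/2\rceil\ge b(\omega)-1$ vertices with label $\omega$.

Summing over $\omega$, we find at least $|Y|-1$ non-terminals other than $v_0$. If $r\notin K$, then $j=|Y|$. If $r\in K$, then $j=|Y|+1$ and $v_0\in K$. Both cases give the claim. ∎

By Lemma 6, the hypergraphic relaxation has value at least $2k$ on $\Gamma$. By Lemma 5 and (6), every split network with root $r$ has value at most $(7k+1)/4$. This is the separation mentioned in the introduction.

### 4.4 Overlaying the Blocks

We now make each terminal belong to many copies of $\Gamma$, while any two terminals other than $r$ share only few. A change of root then disturbs only a small fraction of the copies containing any given terminal. The same is true for a local cut.

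**Theorem 3** *For every $\varepsilon>0$ there are a $\delta>0$ and arbitrarily large instances with unit costs and $|V|=O_\varepsilon(|R|^2)$ such that, for $m=\lfloor\delta|R|\rfloor$ and every choice of the split networks,*

$$\mathrm{opt}\ge\Bigl(\frac87-\varepsilon\Bigr)\,v(LP_{MR}^m).$$

**Proof** Let $m\ge1$, and let $n>mk$ be a prime. Identify the $k$ words with distinct residues modulo $n$. The terminals are $r$ and the elements of $\mathbb Z_n$.

For each of the $n(n-1)$ maps $\tau\mapsto\beta\tau+\gamma$ on $\mathbb Z_n$ with $\beta\ne0$, we take a copy of $\Gamma$. Each copy has its own non-terminals, and all copies share $r$. The word $\tau$ of the copy is identified with the terminal $\beta\tau+\gamma$.

Each element of $\mathbb Z_n$ lies in $k(n-1)$ copies. Such a map is determined by its values at two points, so any two distinct elements lie together in $k(k-1)$ copies. Thus, for distinct $s,t\in\mathbb Z_n$, exactly $k(n-k)$ copies contain $t$ but not $s$.

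*The optimum.* Cutting an optimal tree at its terminals divides it into full components, each of which lies in one copy. If they have $j_1,j_2,\dots$ terminals, then $\sum_l(j_l-1)=|R|-1=n$. By Lemma 6, $\mathrm{opt}\ge2n$.

*The edge values.* Put $\Delta=k(n-mk)$, and set $X_e=\xi_e/\Delta\le1$ in every copy. By (6),

$$c\cdot X=\frac{n(n-1)(7k+1)}{4k(n-mk)}.\tag{8}$$

*The root $r$.* In every copy, set $y(D_e)=\xi_e/(k(n-1))$. By (7), these are path weights. Their loads are at most $X$.

*A root $s\in\mathbb Z_n$.* Choose a copy containing $s$ uniformly at random, and in it a uniformly random route of $s$. Reversing the route gives a random $s$–$r$ path. For each prefix $Q$ of such a path, let $y(Q)$ be the probability that the random path begins with $Q$.

For each of these $s$–$r$ paths $Q$ and each edge $e$ in a copy not containing $s$, the concatenation $QD_e$ is a path. We set

$$y(QD_e)=y(Q)\,\frac{\xi_e}{k(n-k)}.$$

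Let $t\in\mathbb Z_n\setminus\{s\}$. Exactly $k(n-k)$ copies contain $t$ but not $s$, so the $s$–$t$ paths extending an $s$–$r$ path $Q$ have total weight $y(Q)$. This gives condition 1. It also gives condition 2 for all prefixes of the $s$–$r$ paths. For the paths $QD_e$, condition 2 follows from (7).

Condition 3 holds with equality before $r$ is reached. After $r$, it follows from the corresponding property of $\xi$.

By (7), the load of an edge $e$ in a copy containing $s$ is at most $\xi_e/(k(n-1))$. In the other copies it is $\xi_e/(k(n-k))$. Both are at most $X_e$. Lemma 5 now shows that (3) can be satisfied for all roots and all split networks.

*Local cuts.* Consider a shrinking that leaves at most $m$ terminals. From each class that meets $R$ and does not contain $r$, choose one terminal. Let $Z$ be the set of chosen terminals.

For $t\in Z$, the number of copies containing $t$ and no other element of $Z$ is at least

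$$k(n-1)-mk(k-1)\ge\Delta.$$

For each $t\in Z$, choose one of these copies uniformly at random, and in it a uniformly random route of $t$. The union of the chosen routes and $r$ is connected and contains $Z$. Its image under the shrinking is therefore a Steiner graph.

Each copy is available to at most one $t\in Z$. By (7), an edge $e$ lies in the union with probability at most $\xi_e/\Delta=X_e$. Hence the image of $X$ dominates a convex combination of Steiner graphs, and so lies in their convex hull.

*The ratio.* We have shown that $X$ is feasible for $LP_{MR}^m$. From $\mathrm{opt}\ge2n$ and (8),

$$\frac{\mathrm{opt}}{v(LP^m_{MR})}\ge\frac{8k}{7k+1}\Bigl(1-\frac{mk}{n}\Bigr).$$

We may assume $\varepsilon<1$. Choose $h$ so that the first factor is at least $8/7-\varepsilon/2$, and put $\delta=\varepsilon/(6k)$. For every sufficiently large prime $n$, the number $m=\lfloor\delta(n+1)\rfloor$ satisfies $m\ge1$ and $mk/n\le\varepsilon/3$. The ratio is then at least $8/7-\varepsilon$. For fixed $h$, the instance has $O(n^2)$ vertices. ∎

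## 5 Concluding Remarks

By Theorems 1 and 3, the integrality gap of complete vertex splitting lies between $8/7$ and $1+\ln2$. This holds for one root, for all roots linked as in (3), and after adding the undirected local cuts with any fixed bound on the number of terminals. We do not know the exact value in any of these settings.

The proof of Theorem 1 uses only one root and transfers only one terminal in each merge. Transferring several terminals at once might give a smaller constant. The proof also needs every non-terminal to have a unique parent. It therefore gives no bound for the unsplit relaxation, and it leaves open what a polynomial number of splits can guarantee.

With at most three terminals, $LP_{C+FB}$ is exact without any splitting [14, Theorem 1.5]. With six terminals, Theorem 2 shows that splitting with all roots can fail. The cases of four and five terminals remain open.

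## References

[1] E. Althaus, T. Polzin, and S. Vahdati Daneshmand. Improving linear programming approaches for the Steiner tree problem. Research Report MPI-I-2003-1-004, Max-Planck-Institut für Informatik, 2003.

[2] D. Applegate, R. Bixby, V. Chvátal, and W. Cook. TSP cuts which do not conform to the template paradigm. In *Computational Combinatorial Optimization*, volume 2241 of *Lecture Notes in Computer Science*. Springer, 2001.

[3] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60(1), 2013.

[4] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In *Proceedings of FOCS*, 2024. arXiv:2407.19905.

[5] A. E. Feldmann, J. Könemann, N. Olver, and L. Sanità. On the equivalence of the bidirected and hypergraphic relaxations for Steiner tree. *Mathematical Programming*, 160:379–406, 2016.

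[6] B. Filipecki and M. Van Vyve. Stronger path-based extended formulation for the Steiner tree problem. *Networks*, 75(1):3–17, 2020.

[7] M. X. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In *Proceedings of STOC*, 2012. arXiv:1111.7280.

[8] T. Koch and A. Martin. Solving Steiner tree problems in graphs to optimality. *Networks*, 32:207–232, 1998.

[9] J. Könemann, D. Pritchard, and K. Tan. A partition-based relaxation for Steiner trees. *Mathematical Programming*, 127, 2011. arXiv:0712.3568.

[10] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[11] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

[12] K. Pashkovich, M. Pozzi, and L. Sanità. A simple path-based LP relaxation for directed Steiner tree. arXiv:2603.02825, 2026.

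[13] V. Traub and R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. In *Proceedings of SODA*, 2022.

[14] R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[15] R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28:271–287, 1984.
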